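\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\co}{\mathrm{c}}
\newcommand{\Var}{\operatorname{Var}}

\title{Neyman-Type Inference for Inexactly Matched Factorial Studies with General Treatment Types: A Sharp Smoothness Threshold for Invariant Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu et al.\ (2025) constructed confidence intervals for the main and interaction effects of two binary, ordinal, or continuous treatments in matched quadruples. Their coverage theorem takes the doses to be uniformly permuted within each quadruple, which generally fails under inexact matching. We extend the theorem to inexact matching on any fixed number $K$ of continuous covariates, with an unknown nonparametric dose distribution and no outcome model. We assume that the covariates fill a cube evenly, that doses are independent with a conditional density bounded away from zero, and that mild moment conditions hold. Matching takes place within small covariate cells, by a rule that is invariant to permuting doses within matched sets. Suppose $D$ of the two treatments are continuous and the dose density has H\"older smoothness
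\[
\gamma>\gamma^*=\frac K2+\frac{D\,(K-2)_+}{2(K+2)}.
\]
Then a shift of the original interval, with its length unchanged, is asymptotically valid. The threshold cannot be lowered. If $\gamma<\gamma^*$, then for $N$ units with lattice covariates and any nondegenerate invariant matching, no interval of length $O(N^{-1/2})$ has worst-case asymptotic coverage above one half. In those designs with $K\ge3$, the coverage of the unshifted interval can tend to zero even for an infinitely smooth density.
\end{abstract}

\section{Introduction}

\subsection{Background}

Randomization-based analysis of a matched study treats each matched set as a small experiment \cite{rosenbaum}. Zhu et al.\ \cite{source} extended this approach to two treatments of arbitrary type. They match units into quadruples with contrasting dose patterns and define four finite-population factorial effects. Their main result, Theorem~1 of \cite{source}, states that a Neyman-type interval is asymptotically valid for each effect, without a model for the outcomes.

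That theorem requires the $24$ assignments of doses within a quadruple to be equally likely. Ignorability gives this when the four units have identical covariates. With $N$ units spread evenly over $K$ continuous covariates, however, neighboring units are about $N^{-1/K}$ apart. The assignment probabilities can depart from uniformity by that order, which exceeds the standard error once $K\ge3$. We ask what must be assumed about the unknown dose distribution to recover the theorem.

\subsubsection{Motivating Example}

The application in \cite{source} concerns two continuous treatments, the reductions in work and non-work trips in United States counties. It uses $774$ quadruples matched on $18$ covariates, only one of which is matched exactly. The reported covariate balance is good, but balance of means does not make the assignments within a quadruple equally likely. Continuous doses add a second difficulty. No two counties receive the same doses, so the assignment probabilities must be learned by smoothing over doses as well as covariates. Our results determine how much this extra smoothing costs in large samples.

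\subsection{Our Contributions}

\begin{itemize}
\item \textbf{(Study Design)} We match within small covariate cells and reserve a few units per cell as a pilot sample. For the invariant matching rules of Section~\ref{sec:design}, the assignment distribution given the matched sets is derived from the design (Proposition~\ref{prop:law}).

\item \textbf{(Inference)} We shift the interval of \cite{source} using weights computed from the pilot doses. The estimand and the variance estimator stay the same, and the shift is zero under exact matching. For invariant matching and Conditions~\ref{cond:cells}--\ref{cond:moments}, the shifted interval is asymptotically valid whenever the dose density is bounded below and has smoothness $\gamma>\gamma^*$ (Theorem~\ref{thm:main}). Our conditions on the outcomes and on the variance estimator are weaker than those of \cite{source}.

\item \textbf{(Necessity)} For lattice covariates and nondegenerate invariant matching, the unshifted interval can fail completely when $K\ge3$ (Proposition~\ref{prop:fail}). In the same designs, every root-$N$ interval fails when $\gamma<\gamma^*$ (Theorem~\ref{thm:lower}).
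\end{itemize}

For discrete treatments, $\gamma^*=K/2$ is the threshold familiar from work on average treatment effects \cite{robins09,ak}. The main new case is that of continuous doses. For $K\ge3$ and $D\ge1$, the threshold lies strictly between $K/2$ and $(K+D)/2$.

\section{A Review of Existing Results and Their Limitations}\label{sec:review}

Unit $n\in\{1,\dots,N\}$ has fixed covariates $\x_n\in[0,1]^K$ and fixed potential outcomes $Y_n(\z)$, where $\z\in\mathcal A=\mathcal A_1\times\mathcal A_2$. Each of $\mathcal A_1,\mathcal A_2$ is either $[0,1]$ or a finite subset of it with at least two points. Let $D\in\{0,1,2\}$ be the number of continuous components, and let $\lambda$ be the uniform probability measure on $\mathcal A$. The doses $\Z_n$ are independent, with densities $f(\z\mid\x_n)$ with respect to $\lambda$. This is the design-based form of ignorability. We observe $Y_n(\Z_n)$.

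Matching produces $I$ disjoint sets of four units. Set $i$ has four distinct doses $\z_{i1},\dots,\z_{i4}$, labeled high--high, high--low, low--high, and low--low by a rule that uses only these doses. Sets, and units within sets, are numbered using the original unit indices. Unit $ij$ receives $\z_{i\pi_i(j)}$, where $\pi_i$ is a permutation of $\{1,2,3,4\}$. The \emph{matched structure} $\cZ$ records the sets and their labeled doses, but not the $\pi_i$.

For $a\in\{1,2,3,4\}$, the estimand and estimator of \cite{source} can be written as
\[
\tau_a=\frac1{4I}\sum_{i=1}^I\sum_{j,k=1}^4c_{ik}Y_{ij}(\z_{ik}),\qquad
\widehat\tau_a=\frac1I\sum_{i=1}^IV_i(\pi_i),\qquad
V_i(\pi)=\sum_{j=1}^4c_{i\pi(j)}Y_{ij}(\z_{i\pi(j)}).
\]
To give the coefficients, let $\Delta_{i,1}$ and $\Delta_{i,2}$ be the differences between the average high and average low doses of the two treatments. For the main effects $a=1$ and $a=2$, the vector $(c_{ik})_k$ is $(1,1,-1,-1)/(2\Delta_{i,1})$ and $(1,-1,1,-1)/(2\Delta_{i,2})$, respectively. For the interaction $a=3$,
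\[
c_{i1}=-c_{i3}=\frac1{(z_{i1,1}-z_{i3,1})\Delta_{i,2}},\qquad
c_{i4}=-c_{i2}=\frac1{(z_{i2,1}-z_{i4,1})\Delta_{i,2}}.
\]
The case $a=4$ interchanges the treatments. All denominators are assumed positive. We fix $a$ throughout and note that
\begin{equation}\label{eq:mean}
\sum_kc_{ik}=0,\qquad \tau_a=\frac1I\sum_i\frac1{24}\sum_\pi V_i(\pi).
\end{equation}

Let $Q$ be an $I\times L$ matrix of rank $L\ge1$, determined by $\cZ$ and the covariates, whose hat matrix $H_Q$ has diagonal entries $h_{Qii}<1$. The variance estimator of \cite{source}, which follows Fogarty \cite{fogarty}, is
\[
S^2(Q)_a=I^{-2}\,\|\mathbf y-H_Q\mathbf y\|^2,\qquad y_i=V_i(\pi_i)/\sqrt{1-h_{Qii}}.
\]
Theorem~1 of \cite{source} shows that $\widehat\tau_a\pm\Phi^{-1}(1-\alpha/2)S(Q)_a$ has asymptotic coverage at least $1-\alpha$. It assumes independent uniform $\pi_i$, bounded $Q$, fourth-moment bounds, and convergence of several finite-population means. There are three main approaches to nonuniform assignments.

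\begin{itemize}
\item \textbf{Approach 1 (No Adjustment):} The bias from inexact matching need not be negligible \cite{savje,guo}. For a binary treatment, Jin \cite{jin} proves that optimal pair matching supports unadjusted inference with at most three covariates, and gives counterexamples from four onward. That analysis uses a super-population with a smooth outcome regression.

\item \textbf{Approach 2 (Outcome Modeling):} Regression adjustment can remove the bias \cite{ai,guo}. It relies on assumptions linking outcomes to covariates, which the framework of \cite{source} avoids.

\item \textbf{Approach 3 (Assignment Modeling):} Pimentel and Huang \cite{ph} use estimated assignment probabilities to test sharp null hypotheses. Closest to our work is inverse post-matching probability weighting. Zhu, Zhang, Guo, and Heng \cite{ippw} prove its validity for a binary treatment with known or parametric propensity scores. Frazier, Heng, and Zhou \cite{frazier} treat pairs with one continuous treatment, and their coverage theorem uses the true dose density. Heng, Shen, and Guo \cite{propagation} propagate the error of estimated propensity scores, including nonparametric ones, into design-based inference through a union construction.
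\end{itemize}

We follow the third approach and borrow three further ideas. Undersmoothing on separate samples comes from Robins et al.\ \cite{robins08} and Newey and Robins \cite{nr}. Taylor expansions evaluated on independent samples appear in Koltchinskii and Li \cite{kl}. Our lower bound adapts the random-sign mixtures of Robins et al.\ \cite{robins09}. What we add is an analysis of how matching reduces both the bias and the noise of the estimated weights. This reduction determines $\gamma^*$ and allows the variance estimator to remain unchanged.

\section{The Proposed Study Design: Invariant Matching with a Pilot Sample}\label{sec:design}

Partition $[0,1]^K$ into cubes of side $\delta$, called \emph{cells}, where $1/\delta$ is an integer. Let $m$ be a fixed integer, specified in Section~\ref{sec:weights}.

\textbf{Step 1}: Without using doses or outcomes, choose $m+2$ \emph{pilot units} in every cell. Assign one to each of the \emph{folds} $0,1,\dots,m+1$.

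\textbf{Step 2}: From the remaining units, form a family $\cM$ of disjoint quadruples, each contained in one cell. The rule may be randomized, and may use the covariates and the doses $\Z$ of non-pilot units. We require it to be \emph{invariant}: for every $\cM$, the probability $P(\cM\mid\Z)$ is unchanged when doses are permuted within the quadruples of $\cM$.

\begin{remark}
Here is a general way to obtain an invariant rule. Shuffle the non-pilot units of each cell at random, and apply any algorithm that sees only the shuffled list of doses. For a permutation $\sigma$ of these units within cells, we then have $P(\sigma\cM\mid\sigma\Z)=P(\cM\mid\Z)$. If $\sigma$ acts within quadruples, then $\sigma\cM=\cM$, which gives invariance. One example is the two-stage algorithm of \cite{source}, run in each cell with the covariate distance set to one and with unsuitable dose patterns discarded. With its original distance, that algorithm need not be invariant, and we do not cover it. The dependence of matched sets on treatments is discussed in \cite{ph,py}.
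\end{remark}

For a $4\times4$ matrix $G$ with positive entries, define
\[
\Psi_\pi(G)=\frac1{24}\sum_{\pi'}\prod_{j=1}^4\frac{G_{j\pi'(j)}}{G_{j\pi(j)}}.
\]
This function equals one whenever the rows of $G$ are identical. Let $F_i$ be the matrix with $(j,k)$ entry $f(\z_{ik}\mid\x_{ij})$.

\begin{proposition}\label{prop:law}
Suppose $f>0$ and the matching rule is invariant. Given $\cZ$, the permutations $\pi_i$ and the pilot doses are mutually independent, the pilot doses keep their original distributions, and
\[
p_i(\pi):=P(\pi_i=\pi\mid\cZ)=\frac1{24\,\Psi_\pi(F_i)}.
\]
\end{proposition}

All proofs are in the Appendix. By Proposition~\ref{prop:law} and \eqref{eq:mean}, weighting $V_i(\pi_i)$ by $\Psi_{\pi_i}(F_i)$ gives an unbiased estimator, as in \cite{ippw,frazier}. The task is to estimate these weights accurately enough.

\section{Randomization-Based Inference under Inexact Matching}

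\subsection{Estimating the Weights at Two Scales}\label{sec:weights}

For $\gamma>0$, put $d=\lceil\gamma\rceil-1$. Let $\cF(\gamma,R)$ be the class of conditional densities $f\ge1/R$ with the following property. For each value of the discrete dose components, the partial derivatives of orders $0,\dots,d$ in the other $K+D$ variables are bounded by $R$, and those of order $d$ are H\"older with exponent $\gamma-d$ and constant $R$. Define
\[
\gamma^*=\frac K2+\frac{D\,(K-2)_+}{2(K+2)},
\]
and fix $\gamma>\gamma^*$. If $K=1$, no correction is needed: we omit the pilot sample and put $W_i\equiv1$. For $K\ge2$, choose $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
\frac1K+(\gamma-1)\left\{\frac{K+2}{K(K+D+2)}-\epsilon\right\}>\frac12,
\qquad
2\gamma\left(\frac1{K+D}-\epsilon\right)>\frac12 .
\end{equation}
Such an $\epsilon$ exists. At $\epsilon=0$, the first inequality is equivalent to $\gamma>\gamma^*$, and the second follows from $2\gamma>K\ge D$. Put $m=\lceil1/\epsilon\rceil$, and define a fine and a coarse scale by
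\[
t_\f=\left\lceil N^{\frac D{K(K+D+2)}+\epsilon}\right\rceil,\qquad
t_\co=\left\lceil N^{\frac D{K(K+D)}+\epsilon}\right\rceil .
\]

Given a fold and a scale $t$, put $h=t\delta$ and estimate $F_i$ as follows. By a fixed rule, choose a cube made of $t^K$ cells that contains set $i$, and call it the \emph{window} of the set. The window contains $t^K$ units $u$ of the fold. Let $w_u(\x)$ be the weight of unit $u$ in the fitted value at $\x$ of a least-squares polynomial of degree $d$ on these units. Next, partition $\mathcal A$ into \emph{bins}, splitting each continuous axis into $\lceil1/h\rceil$ equal intervals and each discrete axis into points. Let $\cK$ be the kernel of the $L^2(\lambda)$ projection onto functions that are polynomials of degree at most $d$ on each bin. The estimate is
\begin{equation}\label{eq:Fhat}
\widehat F_{jk}=\sum_uw_u(\x_{ij})\,\cK(\z_{ik},\Z_u).
\end{equation}
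It is well defined for all large $N$.

For set $i$, let $G_0$ be the coarse estimate from fold $0$, with its entries truncated to $[1/\log N,\log N]$. Let $G_1,\dots,G_m$ be the coarse estimates from folds $1,\dots,m$, and let $G_{m+1}$ be the fine estimate from fold $m+1$. Writing $\nabla^q\Psi_\pi$ for the $q$th derivative as a multilinear form, define
\begin{align}
\cT_\pi(G_1,\dots,G_m)&=\sum_{q=0}^m\frac1{q!}\nabla^q\Psi_\pi(G_0)[G_1-G_0,\dots,G_q-G_0],\notag\\
W_i(\pi)&=\sum_{l=1}^m\cT_\pi(G_1,\dots,G_{l-1},G_{m+1},G_{l+1},\dots,G_m)-(m-1)\cT_\pi(G_1,\dots,G_m).\label{eq:W}
\end{align}
The expansion $\cT_\pi$ reduces the bias caused by the nonlinearity of $\Psi_\pi$. The combination \eqref{eq:W} replaces the first-order smoothing bias of the coarse estimates by that of the fine one. Our estimator is
\[
\widetilde\tau_a=\frac1I\sum_{i=1}^IW_i(\pi_i)V_i(\pi_i).
\]

\begin{remark}
The weights use no outcomes and do not require $R$. If set $i$ is exactly matched, every $G_l$ has identical rows and $W_i\equiv1$. If $D\ge1$ and $\epsilon$ is small, the expected number of pilot observations in a fine window and bin tends to zero. Thus $G_{m+1}$ is not even consistent. It is still useful because it enters \eqref{eq:W} linearly and most of its noise cancels across the four matched units.
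\end{remark}

\subsection{Validity of the Shifted Interval}

We consider sequences of studies with $N\to\infty$ and with $K$ and $\mathcal A$ fixed.

\begin{condition}\label{cond:cells}
(Evenly Filled Cells): We have $\delta=N^{-1/K+o(1)}$. Every cell contains enough units for Step~1, and at most $N^{o(1)}$ units.
\end{condition}

\begin{condition}\label{cond:crowd}
(No Crowding): Ignoring discrete dose components, the largest number of points $(\x_{i1},\z_{ik})$ in a cube of side $h_0=N^{-1/(K+D)}$ is at most $N^{o(1)}$.
\end{condition}

\begin{condition}\label{cond:moments}
(Second Moments and No Dominant Set): Let $\overline V_i=\max_\pi|V_i(\pi)|$. Let $M_i$ be the range of $V_i(\cdot)$, and let $\nu_i^2$ be its variance under a uniform permutation. Then $I\to\infty$ and
\[
\frac1I\sum_i\overline V_i^2=O(1),\qquad \liminf\frac1I\sum_i\nu_i^2>0,\qquad L\max_iM_i^2=o(I).
\]
\end{condition}

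Suppose the covariates are drawn independently from a density bounded above and away from zero, and $\delta^K\asymp(\log N)^2/N$. By Chernoff's bound, almost surely every cell eventually has of order $(\log N)^2$ units. Condition~\ref{cond:cells} then holds, and the pilot sample is a vanishing fraction of the data. Condition~\ref{cond:crowd} only excludes unlikely matched structures.

\begin{proposition}\label{prop:crowd}
Under Condition~\ref{cond:cells}, there is a deterministic sequence $N^{o(1)}$ that bounds the count in Condition~\ref{cond:crowd} with probability tending to one, uniformly over $f\le R$.
\end{proposition}

Condition~\ref{cond:moments} follows from Conditions 1--3 of \cite{source}. There $L$ is fixed and $I^{-1}\sum\nu_i^2$ has a positive limit. Also $I^{-1}\sum M_i^4$ and $I^{-1}\sum\mu_i^2$ are bounded, where $\mu_i$ is the average of $V_i(\cdot)$. Hence $\max M_i^2=O(I^{1/2})$, and $\overline V_i\le|\mu_i|+M_i$ gives the remaining bound.

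\begin{proposition}\label{prop:clt}
Suppose that, given $\cZ$, the $\pi_i$ are independent with $\max_{i,\pi}|24p_i(\pi)-1|\to0$, and that Condition~\ref{cond:moments} holds. Put $\sigma^2=\Var(\widehat\tau_a\mid\cZ)$. Then $\liminf I\sigma^2>0$ and, given $\cZ$,
\[
\frac{\widehat\tau_a-E(\widehat\tau_a\mid\cZ)}{\sigma}\Rightarrow N(0,1),\qquad \frac{S^2(Q)_a}{\sigma^2}\ge1-o_P(1).
\]
\end{proposition}

For uniform $p_i$, Proposition~\ref{prop:clt} recovers Theorem~1 of \cite{source} under Condition~\ref{cond:moments} alone. Our main result removes the uniformity assumption.

\begin{theorem}\label{thm:main}
Fix $\gamma>\gamma^*$, $R\ge1$, $a\in\{1,2,3,4\}$, and $\alpha\in(0,1)$. Suppose the doses are independent with density $f=f_N\in\cF(\gamma,R)$, the matching rule is invariant, and Condition~\ref{cond:cells} holds. Conditionally on any sequence of matched structures for which Conditions~\ref{cond:crowd} and \ref{cond:moments} hold,
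\begin{equation}\label{eq:expansion}
\widetilde\tau_a-\tau_a=\widehat\tau_a-E(\widehat\tau_a\mid\cZ)+o_P(I^{-1/2}),
\end{equation}
and
\[
\liminf_{N\to\infty}P\left\{|\widetilde\tau_a-\tau_a|\le\Phi^{-1}(1-\alpha/2)\,S(Q)_a\ \middle|\ \cZ\right\}\ge1-\alpha .
\]
\end{theorem}

Here $S(Q)_a$ is computed from the unweighted $V_i(\pi_i)$. The new interval therefore has exactly the length that the interval of \cite{source} has on the same matched sets.

\section{Necessity of the Correction and of the Smoothness Threshold}\label{sec:lower}

Consider \emph{lattice covariates}. Fix an integer $s$ with $s^K\ge4$, divide every cell into $s^K$ equal cubes, and place one unit at the center of each. Then $\delta=sN^{-1/K}$.

Fix $c_0>0$ and an infinitely differentiable function $\phi$ on $\mathcal A$ with $|\phi|\le1$ and $\int\phi\,d\lambda=0$. Call a matched structure \emph{nondegenerate} if
\begin{equation}\label{eq:nondeg}
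I\ge c_0N,\qquad \max_{i,k}|c_{ik}|\le1/c_0,\qquad \min_i\sum_kc_{ik}\phi(\z_{ik})\ge c_0 .
\end{equation}
For a main effect, the last sum equals one when $\phi$ is the centered dose of that treatment. For an example covering all four effects, fix separated low and high ranges of positive measure for each treatment. In each cell, form at random as many sets as possible with one dose from each product of ranges. Take $\phi$ to be a centered smooth bump that, before centering, is one on the high--high product and zero on the other three. If $f\equiv1$ and at least four units per cell are available, then \eqref{eq:nondeg} holds for some $c_0$ with probability tending to one.

\begin{proposition}\label{prop:fail}
Let $K\ge3$, with lattice covariates and invariant matching. There are an infinitely differentiable positive density $f$ and bounded potential outcomes with no treatment effect such that the following holds. Along any nondegenerate matched structures, and for any $Q$ with $L$ bounded and $\max_ih_{Qii}\le1/2$, Condition~\ref{cond:moments} holds but the conditional coverage of $\widehat\tau_a\pm\Phi^{-1}(1-\alpha/2)S(Q)_a$ tends to zero.
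\end{proposition}

\begin{theorem}\label{thm:lower}
Fix $0<\gamma<\gamma^*$, $R\ge2$, and $a\in\{1,2,3,4\}$. Consider lattice covariates and any invariant rule whose output, when $f\equiv1$, is nondegenerate with probability tending to one. There is $\epsilon_0>0$ with the following property. For any intervals $C_N$ computed from the matched sets and from the covariates, doses, and observed outcomes of all $N$ units, there are $f_N\in\cF(\gamma,R)$ and potential outcomes in $\{-1,1\}$ such that
\[
\limsup_{N\to\infty}P\left\{\tau_a\in C_N,\ \operatorname{length}(C_N)\le N^{-1/2+\epsilon_0}\right\}\le\frac12 .
\]
They can be chosen so that, with probability tending to one, \eqref{eq:nondeg} holds and $I^{-1}\sum_i\nu_i^2$ exceeds a fixed positive constant.
\end{theorem}

The last sentence and Proposition~\ref{prop:crowd} show that the failure is not caused by Conditions~\ref{cond:crowd} or \ref{cond:moments}. The density and the potential outcomes are fixed before the doses are drawn, so even unconditional coverage is impossible.

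\section{Discussion}

For invariant matching, the interval of \cite{source} can be made valid under inexact matching without changing its length, provided the dose density is smoother than $\gamma^*$ and the regularity conditions hold. With two continuous treatments and $K\ge2$, the threshold is $K/2+(K-2)/(K+2)$. Continuous doses thus cost less than one derivative beyond what discrete doses require.

The results have several limits. We do not settle the case $\gamma=\gamma^*$, or determine what non-invariant matching rules can achieve. The construction needs a known lower bound on $\gamma$, and its guarantee is asymptotic. With the $17$ continuous covariates of the motivating example, $\gamma^*\approx9.3$, and even a grid with two intervals per axis has more cells than there are counties. A study of that size needs further structure or a sensitivity analysis.

\appendix

\section{Proofs of Propositions~\ref{prop:law}--\ref{prop:clt}}

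\begin{proof}[Proof of Proposition~\ref{prop:law}]
The non-pilot doses and $\cM$ have joint density $P(\cM\mid\Z)\prod_nf(\Z_n\mid\x_n)$. Permuting doses within the sets of $\cM$ preserves the first factor and the dominating measure. Given $\cZ$, the probability of $(\pi_1,\dots,\pi_I)$ is therefore proportional to $\prod_i\prod_jf(\z_{i\pi_i(j)}\mid\x_{ij})$. Normalizing gives the formula and independence across sets. The pilot doses are independent of all these variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crowd}]
Cover $[0,1]^{K+D}$ by $O(N)$ grid cubes of side $h_0$. Since $Nh_0^K\ge1$, the covariate projection of a grid cube contains at most $N^{1+o(1)}h_0^K$ units. Each has its dose in the dose projection with probability at most $Rh_0^D$. The number of observations $(\x_n,\Z_n)$ in the cube is thus a sum of independent indicators with mean at most some $b_N=N^{o(1)}$. By Chernoff's bound, it exceeds $6b_N+(\log N)^2$ with probability at most $2^{-(\log N)^2}$. A union bound controls all grid cubes. Finally, each point $(\x_{i1},\z_{ik})$ is within sup-distance $\delta\le N^{o(1)}h_0$ of the observation of the unit that received $\z_{ik}$, and different pairs $(i,k)$ correspond to different units.
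\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Condition on $\cZ$. Put $\mathbf V=(V_i(\pi_i))_i$, $\mathbf e=\mathbf V-E\mathbf V$, and $\sigma_i^2=Ee_i^2$. Since
\[
\sigma_i^2=\tfrac12\sum_{\pi,\pi'}p_i(\pi)p_i(\pi')\{V_i(\pi)-V_i(\pi')\}^2,
\]
we have $\sigma_i^2=\{1+o(1)\}\nu_i^2$ uniformly in $i$. Hence $\liminf I\sigma^2>0$. Also $|e_i|\le M_i=o(I^{1/2})$ uniformly, so Lindeberg's theorem gives the normal limit.

Let $\mathbf q_i^T$ be row $i$ of $Q$. Let $\widetilde H$ project onto the column space of the matrix with rows $\sqrt{1-h_{Qii}}\,\mathbf q_i^T$. Then
\[
I^2S^2(Q)_a=\min_{\boldsymbol\beta}\sum_i\frac{\{V_i(\pi_i)-\sqrt{1-h_{Qii}}\,\mathbf q_i^T\boldsymbol\beta\}^2}{1-h_{Qii}}\ge\|\mathbf V-\widetilde H\mathbf V\|^2 .
\]
Let $H'$ project onto the span of that column space and $E\mathbf V$. The right side is at least
\[
\|\mathbf V-H'\mathbf V\|^2=\|\mathbf e\|^2-\|H'\mathbf e\|^2.
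\]
Now $E\|H'\mathbf e\|^2\le(L+1)\max_iM_i^2=o(I)$. Moreover, $\Var(\|\mathbf e\|^2)\le\max_iM_i^2\sum_i\sigma_i^2$, so $\|\mathbf e\|^2/\sum_i\sigma_i^2\to1$ in probability. Since $\sum_i\sigma_i^2=I^2\sigma^2$, the result follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We condition on $\cZ$ throughout. The rows of $F_i$ differ by $O(\delta^{\min(\gamma,1)})$, so $24p_i(\pi)-1$ is of that order and Proposition~\ref{prop:clt} applies. Coverage therefore follows from \eqref{eq:expansion}. If $K=1$, then $\gamma>1/2$ and
\[
|E\widehat\tau_a-\tau_a|=O\Big(\delta^{\min(\gamma,1)}I^{-1}\sum_i\overline V_i\Big)=o(N^{-1/2}),
\]
which proves \eqref{eq:expansion}. From now on $K\ge2$, so $\gamma>1$.

Write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le N^{o(1)}B$. The factors are deterministic and uniform over sets, permutations, and pilot units. For a matrix $G$, let $|G|$ be its largest absolute entry. Let $G^\circ$ be the matrix whose rows all equal the first row of $G$, and put $G^\perp=G-G^\circ$.

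At scale $t$, put $r=t^Kh^D$. The definitions give
\begin{gather*}
h_\f=N^{-\frac{K+2}{K(K+D+2)}+\epsilon+o(1)},\qquad h_\co=N^{-\frac1{K+D}+\epsilon+o(1)},\\
t_\f^2r_\f=N^{(K+D+2)\epsilon+o(1)},\qquad r_\co=N^{(K+D)\epsilon+o(1)}.
\end{gather*}
By \eqref{eq:eps}, $m\epsilon\ge1$, and $t_\f\ge N^\epsilon$, it follows that for some $\epsilon'>0$,
\begin{equation}\label{eq:rates}
\rho_N:=\frac{1+1/r_\f}{t_\f^2}\lesssim N^{-\epsilon'},\qquad
\beta_N:=\delta h_\f^{\gamma-1}+h_\co^{2\gamma}+r_\co^{-(m+1)/2}\lesssim N^{-1/2-\epsilon'}.
\end{equation}

\subsection{The Pilot Estimates}

Fix a set $i$, a fold, and its scale $t$. Say that a dose \emph{hits} the set if it shares a bin with some $\z_{ik}$. Let $H_u$ be the contribution of unit $u$ to the matrix \eqref{eq:Fhat}. Let $T$ be the number of units of the fold in the window whose doses hit the set, divided by $r$.

\begin{lemma}\label{lem:pilot}
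For all large $N$:
\begin{enumerate}
\item[(a)] $H_u=0$ unless $\Z_u$ hits the set, which has probability $\lesssim h^D$. Always $|H_u|\lesssim1/r$ and $|H_u^\perp|\lesssim1/(rt)$. Consequently $|\widehat F|\lesssim T$, $|\widehat F^\perp|\lesssim T/t$, and $ET^2\lesssim1+1/r$.
\item[(b)] $|E\widehat F-F_i|\lesssim h^\gamma$ and $|(E\widehat F-F_i)^\perp|\lesssim h^\gamma/t$.
\item[(c)] At the coarse scale, $E|\widehat F-E\widehat F|^{m+1}\lesssim r^{-(m+1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf b(\x)$ list the monomials of degree at most $d$, in coordinates that map the window onto the unit cube. Then
\[
w_u(\x)=t^{-K}\mathbf b(\x)^T\Sigma^{-1}\mathbf b(\x_u),\qquad \Sigma=t^{-K}\sum_u\mathbf b(\x_u)\mathbf b(\x_u)^T .
\]
The fold has one unit per cell. Thus $\Sigma$ is a Riemann sum, within $O(1/t)$ of a fixed positive definite matrix. The four matched units are within $1/t$ of each other in the rescaled coordinates. Hence
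\[
|w_u(\x_{ij})|\lesssim t^{-K},\qquad |w_u(\x_{ij})-w_u(\x_{i1})|\lesssim t^{-K-1}.
\]
Each bin has measure of order $h^D$. Rescaling an orthonormal polynomial basis shows that $|\cK|\lesssim h^{-D}$, and $\cK$ vanishes unless its arguments share a bin. Since $rT$ is a sum of independent indicators with mean $\lesssim r$, part (a) follows.

For (b), fix $k$. On the window times the bin of $\z_{ik}$, let $g$ be $f$ minus its Taylor polynomial of degree $d$ at $(\x_{i1},\z_{ik})$. Then $|g|\lesssim h^\gamma$. Both smoothers reproduce polynomials of degree $d$, so
\[
(E\widehat F-F_i)_{jk}=\sum_uw_u(\x_{ij})\int\cK(\z_{ik},\z)\,g(\x_u,\z)\,d\lambda(\z)-g(\x_{ij},\z_{ik}).
\]
The sum is $O(h^\gamma)$ and varies with $j$ by $O(h^\gamma/t)$. The last term is $O(\delta^\gamma)$, and $\delta^\gamma\le h^\gamma/t$.

For (c), Rosenthal's inequality and (a) give the bound $C(r^{-(m+1)/2}+r^{-m})$ for each entry. This suffices because $r_\co\ge1$ and $m\ge1$.
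\end{proof}

\subsection{The Weights}

Let $T_{il}$, $t_l$, $h_l$, and $r_l$ denote the quantities above for set $i$ and fold $l$. Let $\mathcal D_0$ denote the doses in fold $0$.

\begin{lemma}\label{lem:weights}
For every $i$ and $\pi$:
\begin{enumerate}
\item[(a)] $E\{W_i(\pi)-1\}^2\lessapprox\rho_N$.
\item[(b)] Replace the dose $\Z_u$ of a unit in fold $l\ge1$ by $\Z_u'$. Then $W_i(\pi)$ changes only if $u$ is in the window of set $i$ and $\Z_u$ or $\Z_u'$ hits the set. The absolute change is $\lessapprox(t_\f r_l)^{-1}\prod_{l'\ne l}(1+T_{il'})$.
\item[(c)] $E\big|E\{W_i(\pi)\mid\mathcal D_0\}-\Psi_\pi(F_i)\big|\lessapprox\beta_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $i$ and $\pi$. The weight is affine in each of $G_1,\dots,G_{m+1}$, so
\[
W=\sum_{A\subseteq\{1,\dots,m+1\}}\Theta_A(G_0)[G_l:l\in A]
\]
for multilinear forms $\Theta_A(G_0)$. On the box $[1/\log N,\log N]^{16}$, the derivatives of $\Psi$ up to order $m+1$ are bounded by a power of $\log N$. The same is therefore true of the norms of the $\Theta_A$ and of their Lipschitz constants in $G_0$.

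On matrices with identical rows, $\Psi$ equals one, so its derivatives along that subspace vanish. Hence $W=1$ whenever all its arguments have identical rows. Multiply $G_1,\dots,G_{m+1}$ by separate scalars and compare coefficients. This gives, for arbitrary matrices $B_l$,
\[
\Theta_A(G_0^\circ)[B_l^\circ:l\in A]=\mathbf 1\{A=\emptyset\}.
\]
Suppose $|B_l|\lesssim y_l$ and $|B_l^\perp|\lesssim y_l/t_\f$. Truncation is a contraction, so $|G_0^\perp|\lesssim T_0/t_\co\le T_0/t_\f$. Replacing $G_0$ by $G_0^\circ$, and then each $B_l$ by $B_l^\circ$ in turn, yields
\begin{equation}\label{eq:key}
\big|\Theta_A(G_0)[B_l:l\in A]-\mathbf 1\{A=\emptyset\}\big|\lessapprox\frac{1+T_0}{t_\f}\prod_{l\in A}y_l .
\end{equation}

Taking $B_l=G_l$ and $y_l=T_l$ gives $|W-1|\lessapprox t_\f^{-1}\prod_{l=0}^{m+1}(1+T_l)$. The folds are independent and $r_\co\ge1$, so Lemma~\ref{lem:pilot}(a) proves (a). For (b), only the terms with $l\in A$ change. Apply \eqref{eq:key} to them, with $B_l$ equal to the change in $H_u$ and $y_l=1/r_l$.

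For (c), independence shows that $E(W\mid\mathcal D_0)$ is obtained by replacing $G_l$ by $EG_l$ for each $l\ge1$. Put $\overline G=EG_{m+1}$ and $e_l=EG_l-\overline G$, so that $|e_l|\lesssim h_\co^\gamma$. Expand $\cT(\overline G+e_1,\dots,\overline G+e_m)$ into terms multilinear in subsets of the $e_l$. A term involving $q$ of them appears in \eqref{eq:W} with coefficient $(m-q)-(m-1)=1-q$. The linear terms cancel, and
\[
|E(W\mid\mathcal D_0)-\cT(\overline G,\dots,\overline G)|\lessapprox h_\co^{2\gamma}.
\]

Now $\cT(\overline G,\dots,\overline G)$ is the Taylor polynomial of $\Psi$ at $G_0$, evaluated at $\overline G$. For large $N$, $\overline G$ lies in the truncation box, so truncation does not increase the distance to it. Taylor's theorem and Lemma~\ref{lem:pilot} give
\[
E|\cT(\overline G,\dots,\overline G)-\Psi(\overline G)|\lessapprox E|G_0-\overline G|^{m+1}\lesssim r_\co^{-(m+1)/2}+h_\co^{2\gamma}.
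\]

Finally, put $e=\overline G-F$. Since $\Psi(F^\circ+e^\circ)=\Psi(F^\circ)=1$,
\begin{align*}
\Psi(\overline G)-\Psi(F)={}&\{\Psi(F+e)-\Psi(F+e^\circ)\}\\
&+\{\Psi(F+e^\circ)-\Psi(F)-\Psi(F^\circ+e^\circ)+\Psi(F^\circ)\}.
\end{align*}
For large $N$, all these matrices have entries in $[1/(2R),2R]$. The first bracket is $O(|e^\perp|)$. The second is a mixed second difference, so it is $O(|e|\,|F^\perp|)$. We have $|F^\perp|\lesssim\delta\le1/t_\f$. By Lemma~\ref{lem:pilot}(b), both brackets are $O(h_\f^\gamma/t_\f)=O(\delta h_\f^{\gamma-1})$. This proves (c).
\end{proof}

\subsection{Completion of the Proof}

Let $\mathcal D$ denote all pilot doses, and put
\[
B=E(\widetilde\tau_a\mid\mathcal D)=\frac1I\sum_i\sum_\pi p_i(\pi)W_i(\pi)V_i(\pi).
\]
Then $\widetilde\tau_a-\tau_a=\widehat\tau_a-E\widehat\tau_a+R_1+R_2+R_3$, where
\[
R_1=\widetilde\tau_a-\widehat\tau_a-E(\widetilde\tau_a-\widehat\tau_a\mid\mathcal D),\qquad
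R_2=B-E(B\mid\mathcal D_0),\qquad R_3=E(B\mid\mathcal D_0)-\tau_a .
\]

Given $\mathcal D$, the term $R_1$ is an average of independent centered variables. Lemma~\ref{lem:weights}(a) gives $ER_1^2\lessapprox\rho_NI^{-2}\sum_i\overline V_i^2\lesssim\rho_N/I$. By Proposition~\ref{prop:law} and \eqref{eq:mean}, replacing $W_i(\pi)$ by $\Psi_\pi(F_i)$ in $B$ gives $\tau_a$. Thus Lemma~\ref{lem:weights}(c) gives $E|R_3|\lessapprox\beta_N$.

For $R_2$, let $B^{(u)}$ be the value of $B$ after $\Z_u$ is replaced by an independent copy $\Z_u'$. The Efron--Stein inequality, applied given $\mathcal D_0$, states that
\[
ER_2^2\le\frac12\sum_{l=1}^{m+1}\ \sum_{u\text{ in fold }l}E(B-B^{(u)})^2 .
\]
For $u$ in fold $l$, let $J_{iu}$ indicate that $u$ is in the window of set $i$ and that $\Z_u$ or $\Z_u'$ hits the set. Every set with $J_{iu}=1$ has a point $(\x_{i1},\z_{ik})$ in one of two cubes of side $2h_l$. Condition~\ref{cond:crowd} therefore gives the deterministic bound
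\[
\sum_iJ_{iu}\lessapprox1+Nh_l^{K+D}\lessapprox1+r_l .
\]
By Lemma~\ref{lem:weights}(b) and the Cauchy--Schwarz inequality,
\[
(B-B^{(u)})^2\lessapprox\frac{1+r_l}{I^2t_\f^2r_l^2}\sum_i\overline V_i^2J_{iu}\prod_{l'\ne l}(1+T_{il'})^2 .
\]
The indicator $J_{iu}$ is independent of the other folds. Summing over fold $l$, we have $\sum_uEJ_{iu}\lesssim t_l^Kh_l^D=r_l$. Hence
\[
ER_2^2\lessapprox\frac1{I^2t_\f^2}\sum_i\overline V_i^2\prod_{l=0}^{m+1}(1+1/r_l)\lesssim\frac{\rho_N}I .
\]
By \eqref{eq:rates} and $I\le N$, all three remainders are $o_P(I^{-1/2})$. This proves \eqref{eq:expansion}. \qed

\section{Proofs of Proposition~\ref{prop:fail} and Theorem~\ref{thm:lower}}

Let $v(\x)=\sum_{k=1}^Ks^{-k}x_k$. Put $v_n=v(\x_n-\mathbf o_n)/\delta\in[0,1]$, where $\mathbf o_n$ is the lower corner of the cell of unit $n$. By uniqueness of base-$s$ expansions, the values $v_n$ within a cell differ by at least $s^{-K-1}$. There is thus a constant $c_1>0$ such that every matched set satisfies
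\[
\varsigma_i:=\frac14\sum_j(v_{ij}-\overline v_i)^2\ge c_1 ,
\]
where $\overline v_i$ is the set mean. We also use the standard identity for a uniform permutation $\pi$: if $\sum_kc_k=0$, then
\begin{equation}\label{eq:cov}
\operatorname{Cov}\Big(\sum_jy_jc_{\pi(j)},\ \sum_jy_jc'_{\pi(j)}\Big)=\frac13\sum_j(y_j-\overline y)^2\sum_kc_kc'_k .
\end{equation}
Finally, \eqref{eq:nondeg} implies $\sum_kc_{ik}^2\ge c_0^2/4$.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take $f(\z\mid\x)\propto\exp\{v(\x)\phi(\z)\}$ and $Y_n(\z)=v_n$. Then $\tau_a=0$ and the $V_i$ are bounded. By \eqref{eq:cov}, $\nu_i^2\ge c_1c_0^2/3$, so Condition~\ref{cond:moments} holds. Proposition~\ref{prop:law} gives $p_i(\pi)\propto\exp\{\delta\sum_jv_{ij}\phi(\z_{i\pi(j)})\}$. Expanding in $\delta$ and using \eqref{eq:cov},
\[
E\{V_i(\pi_i)\mid\cZ\}=\frac43\,\delta\,\varsigma_i\sum_kc_{ik}\phi(\z_{ik})+O(\delta^2).
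\]
The bias is therefore at least a positive multiple of $N^{-1/K}$. Both $S(Q)_a$ and the standard deviation of $\widehat\tau_a$ are $O(N^{-1/2})$. Since $K\ge3$, Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct two distributions on finite populations that give nearly the same data but well-separated effects.

\emph{Step 1: construction.} We partition $[0,1]^K\times\mathcal A$ into \emph{boxes}, and choose functions $\psi(\x,\z)$ and $g_n(\z)$ bounded by one in absolute value. Below, $\xi$ and $\zeta$ are the relative positions of $\x$ and of the continuous dose components in their grid cubes of side $h$. The functions $\psi_0$ and $\chi$ are infinitely differentiable, bounded by one in absolute value, and compactly supported in the open unit cubes. We put $\kappa=c_2h^\gamma$ for a small constant $c_2>0$.

\emph{Case A: $\gamma<K/2$.} Let $h=N^{-1/K}$. A box is a covariate cube of side $h$ times $\mathcal A$, so it contains exactly one unit. Let $\psi=\psi_0(\xi)\phi(\z)$, where $\psi_0$ equals one at the center. Put $g_n\equiv1$ and $\Delta_N=\kappa$.

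\emph{Case B: $K/2\le\gamma<\gamma^*$.} Here $K\ge3$ and $D\ge1$. The inequality $\gamma<\gamma^*$ is equivalent to
\[
\frac1K+\frac{2(\gamma-1)}{K+D+2\gamma}<\frac12 .
\]
We can therefore choose $\beta$ with
\[
\frac2{K+D+2\gamma}<\beta<\frac1K,\qquad \frac1K+(\gamma-1)\beta<\frac12 .
\]
Let $1/h=\lceil N^\beta\rceil$, so that $\delta/h\to0$. A box is a cube of side $h$ in the $K+D$ continuous variables, with any discrete component held fixed. Let $\iota>0$ be a small constant, chosen in Step~4. Let $\psi=\psi_0(\xi)\chi(\zeta)$, where $\psi_0(\xi)=v(\xi)$ on $[\iota,1-\iota]^K$, $\int\chi=0$, and $|\chi|=1$ outside a set of measure at most $\iota$. Call a cell \emph{interior} if it lies in the part $\xi\in[\iota,1-\iota]^K$ of one covariate cube. Put $g_n(\z)=v_n\chi(\zeta)\phi(\z)$ for units in interior cells, and $g_n=0$ otherwise. Put $\Delta_N=\kappa\delta/h$.

In both cases there is $\epsilon_0>0$ with $\Delta_N\ge N^{-1/2+2\epsilon_0}$ for large $N$. Also, for each $\x$, the function $\psi(\x,\cdot)$ integrates to zero over each box.

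Draw independent uniform signs $\eta_b$ for the boxes, and let $\eta(\x,\z)=\eta_b$ on box $b$. Draw independent $U_n$ uniformly from $[-1,1]$. Put $Y_n(\z)=1$ if $U_n\le\theta_n(\z)$, and $Y_n(\z)=-1$ otherwise. The two distributions are defined by
\begin{align*}
P_0:&\quad f=1, &\theta_n(\z)&=\tfrac12\{\eta(\x_n,\z)+\kappa\psi(\x_n,\z)\}\,g_n(\z),\\
P_1:&\quad f=1+\kappa\eta\psi, &\theta_n(\z)&=\tfrac12\,\eta(\x_n,\z)\,g_n(\z).
\end{align*}
The doses are then drawn from $f$, and the matching rule is applied. The function $\kappa\eta\psi$ is smooth, and its derivatives of order $q\le d+1$ are $O(c_2h^{\gamma-q})$. For small $c_2$, we thus have $f\in\cF(\gamma,R)$, $\kappa\le1/2$, and $|\theta_n|\le3/4$.

\emph{Step 2: the data are indistinguishable.} Let $n_b$ be the number of observations $(\x_n,\Z_n)$ in box $b$, and put $J=\sum_bn_b(n_b-1)$. The box memberships have the same law under $P_0$ and $P_1$, and are independent of the signs. Given the memberships, data from different boxes are independent.

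Given also $\eta_b$, the units in box $b$ are independent. Take as reference measure the normalized $\lambda$ on the box times the uniform law on $y\in\{-1,1\}$. The dose and observed outcome of a unit then have densities
\[
1+\tfrac12y(\eta_b+\kappa\psi)g_n\quad\text{under }P_0,\qquad
(1+\kappa\eta_b\psi)(1+\tfrac12y\eta_bg_n)\quad\text{under }P_1 .
\]
Their difference is $\kappa\eta_b\psi$, which averages to zero over $\eta_b$. Hence a box with one observation has the same data law under both distributions. The first density is at least $1/4$, so the Kullback--Leibler divergence per unit, given $\eta_b$, is at most $4\kappa^2$. By convexity, a box with $n_b\ge2$ contributes at most $4\kappa^2n_b$. The total divergence is at most $4\kappa^2EJ$.

In Case A, $J=0$. In Case B, each unit shares its covariate cube with $O(Nh^K)$ others, so $EJ=O(N^2h^{K+D})$. The choice of $\beta$ gives $\kappa^2EJ\to0$. Since $N\Delta_N^2\to\infty$, we also obtain, in Case B,
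\begin{equation}\label{eq:J}
EJ/N=o\{1/(N\kappa^2)\}=o\{(\delta/h)^2\}.
\end{equation}
By Pinsker's inequality, the total variation distance between the two data laws tends to zero. This remains true when $\cM$ is included, because it is generated from the doses by the same rule. In particular, \eqref{eq:nondeg} holds with probability tending to one under both distributions. We work on that event.

\emph{Step 3: concentration of the estimand.} Let $\cG$ be generated by all doses and $\cM$, and put $\Lambda_e=E_e(\tau_a\mid\cG)$ for $e=0,1$. Given $\cG$, the $\eta_b$ and $U_n$ are independent under either distribution. Changing one $U_n$ changes $\tau_a$ by $O(1/N)$.

Changing $\eta_b$ changes at most $4n_b$ of the terms $Y_{ij}(\z_{ik})$. This is immediate in Case A. In Case B, a term can change only if set $i$ is in an interior cell and the unit that received $\z_{ik}$ is in box $b$. The Efron--Stein inequality now gives
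\[
\Var_e(\tau_a\mid\cG)=O\Big\{N^{-2}\Big(N+\sum_bn_b^2\Big)\Big\}=O\{(N+J)/N^2\}.
\]
Thus $\tau_a=\Lambda_e+O_P(N^{-1/2})$ under $P_e$.

\emph{Step 4: separation.} We have $E_0(\eta_b\mid\cG)=0$. By Bayes' rule,
\[
E_1(\eta_b\mid\cG)=\tanh\Big[\sum_{n\text{ in }b}\operatorname{artanh}\{\kappa\psi(\x_n,\Z_n)\}\Big].
\]
This equals $\kappa\psi(\x_n,\Z_n)$ if unit $n$ is alone in the box. Its absolute value is always at most $2\kappa n_b$.

In Case A, $E_1\{Y_n(\z)\mid\cG\}$ does not depend on $\z$, so $\Lambda_1=0$. On the other hand,
\[
\Lambda_0=\frac\kappa{2I}\sum_{i,k}c_{ik}\phi(\z_{ik})\ge c_0\Delta_N/2.
\]

In Case B, let $\chi_{ik}$ be the value of $\chi$ at $\z_{ik}$. For a set in an interior cell,
\[
\psi(\x_{ij},\z_{ik})-\psi(\x_{ij'},\z_{ik})=(\delta/h)(v_{ij}-v_{ij'})\chi_{ik}.
\]
Apply this with $j'=\pi_i^{-1}(k)$, the unit that received $\z_{ik}$. We obtain
\[
\Lambda_0-\Lambda_1=\frac{\Delta_N}{2I}\sum_{i\text{ interior}}\sum_kc_{ik}\phi(\z_{ik})\chi_{ik}^2\cdot\frac14\sum_jv_{ij}\big(v_{ij}-v_{i\pi_i^{-1}(k)}\big)+O(\kappa J/N).
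\]
The error comes from boxes with $n_b\ge2$, each of which contributes $O(\kappa n_b^2/N)$. By \eqref{eq:J}, it is $o_P(\Delta_N)$.

Under $P_0$, Proposition~\ref{prop:law} shows that the $\pi_i$ are independent and uniform given $\cZ$. The inner average over $j$ then has mean $\varsigma_i$. Since the summands are bounded,
\[
\Lambda_0-\Lambda_1=\frac{\Delta_N}{2I}\sum_{i\text{ interior}}\varsigma_i\sum_kc_{ik}\phi(\z_{ik})\chi_{ik}^2+o_P(\Delta_N).
\]
An interior set with all $\chi_{ik}^2=1$ contributes at least $c_0c_1$ to the sum. Any other set contributes at least $-4/c_0$. Each such set contains a unit that lies in a non-interior cell or has $|\chi|\ne1$ at its dose. With probability tending to one, there are at most $(2K+2)\iota N$ such units. Since $I\ge c_0N$, we can choose $\iota$, depending only on $K,c_0,c_1$, so that the sum is at least $c_0c_1I/2$ on this event.

In both cases, therefore, there is $c_3>0$ with $P_0(\Lambda_0-\Lambda_1\ge c_3\Delta_N)\to1$.

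\emph{Step 5: conclusion.} Put $\ell_N=N^{-1/2+\epsilon_0}$. Let $\mathcal S$ be the event that $C_N$ contains $\tau_a$ and has length at most $\ell_N$. Let $\mathcal S_e$ be the event that $C_N$ has length at most $\ell_N$ and is within distance $\ell_N$ of $\Lambda_e$. The events $\mathcal S_e$ depend only on the observed data. By Steps 2 and 3, $P_e(\mathcal S)\le P_0(\mathcal S_e)+o(1)$. Since $\ell_N=o(\Delta_N)$, Step 4 gives $P_0(\mathcal S_0\cap\mathcal S_1)\to0$. Hence
\[
\min_{e\in\{0,1\}}P_e(\mathcal S)\le\tfrac12+o(1).
\]

It remains to select a fixed population with the stated regularity. Given $\cG$, each set independently has probability $8^{-4}$ that $U_{i1},U_{i2}<-3/4$ and $U_{i3},U_{i4}>3/4$. Its outcomes are then $(1,1,-1,-1)$ at every dose, and \eqref{eq:cov} gives $\nu_i^2\ge c_0^2/3$. Let $\mathcal R$ be the event that \eqref{eq:nondeg} holds and $I^{-1}\sum_i\nu_i^2\ge8^{-4}c_0^2/6$. Then $P_e(\mathcal R^c)\le\omega_N$ for both $e$ and some positive sequence $\omega_N\to0$.

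Choose the $e$ that minimizes $P_e(\mathcal S)$. By Markov's inequality, the populations $(\eta,U)$ with $P_e(\mathcal R^c\mid\eta,U)\le\sqrt{\omega_N}$ have probability at least $1-\sqrt{\omega_N}$. At least one of them satisfies
\[
P_e(\mathcal S\mid\eta,U)\le\frac{P_e(\mathcal S)}{1-\sqrt{\omega_N}}\le\tfrac12+o(1).
\]
This population supplies the required density and potential outcomes.
\end{proof}

\end{document}
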